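# On the Price of Duality in Online Mirror Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that every centrally symmetric convex online learning problem in dimension $d$ is contained in one given by a single norm and its dual, whose optimal regret at every horizon is larger by a factor of at most $O(d^{1/8})$. The exponent $1/8$ cannot be improved.

## 1 Introduction

Mirror Descent is usually analyzed with a single norm. Predictors are bounded in that norm, gradients are bounded in its dual, and the distance generating function is uniformly convex with respect to it. Srebro, Sridharan and Tewari [12] allowed the constraint set $\mathcal W$ and the data domain $\mathcal X$ to be unrelated, and proved that Mirror Descent remains nearly optimal for such "non-dual" pairs. Their general construction is not explicit, so they also offer a recipe [12, Section 6]: sandwich between the two geometries a norm that is uniformly convex with respect to itself. Their $\ell_p$, Schatten, group norm and max norm examples are solved this way. The recipe amounts to enlarging the problem until it is a dual pair again.

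In this paper we ask how much this enlargement can cost, when the norm is chosen as well as possible. The answer measures how much the non-dual theory adds to the dual theory of [13]. John's theorem bounds the cost in dimension $d$ by $O(\sqrt d)$. We show that the worst case is $\Theta(d^{1/8})$, with no logarithmic factors, and that one norm serves for all horizons. For problems with regret rate $n^{-1/q}$, the constant in the rate grows by $\Theta(d^{1/(4q)})$ in the worst case. At shorter horizons the rate itself deteriorates: when $d=n^k$ for an integer $k\ge2$, it becomes $\Theta(n^{-1/(kq)})$.

We first express the value of the game through martingale type constants, and use these to bound covering numbers of $\mathcal W$ (Section 3). A type inequality for one norm can be iterated, whereas one for a pair cannot. We show that iteration is the only obstruction to finding a sandwiched norm (Section 4), and bound its effect in dimension $d$ (Section 5). This gives the upper bounds (Section 6). The max norm and its tensor analogues give matching lower bounds (Section 7).

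Gatmiry, Schneider and Jegelka [7] removed the logarithmic loss in [12] at the rate $n^{-1/2}$, and Bullins et al. [4] study non-dual pairs in offline optimization. The work closest to our question is qualitative. In the language of operators, Beauzamy [3] and Wenzel [14] show that an infinite-dimensional learnable pair need not lie in any learnable dual pair. Ashlagi et al. [1] prove an analogous statement for learning with a margin. The examples in [1, 14] are learnable at a slower than polynomial rate, which is impossible for a dual pair. We know of no earlier bound in terms of the dimension beyond John's, nor of a polynomial lower bound. Our separation argument follows Hernandez [8] and de la Salle [6].

## 2 Online Learning and Dual Relaxations

Let $\mathcal W,\mathcal X\subset\mathbb R^d$ be compact, convex and centrally symmetric, with non-empty interior. On round $t$ the learner plays $w_t\in\mathcal W$ and the adversary answers with $x_t\in\mathcal X$. The value $\mathcal V_n(\mathcal W,\mathcal X)$ is the minimax average regret
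$$
\frac1n\sum_{t=1}^n\langle x_t,w_t\rangle-\min_{w\in\mathcal W}\frac1n\sum_{t=1}^n\langle x_t,w\rangle .
$$
Convex costs with subgradients in $\mathcal X$ give the same value [12, Proposition 1]. We describe the pair by two norms on the data space,
$$
X(x)=\inf\{a>0:x\in a\mathcal X\},\qquad Y(x)=\max_{w\in\mathcal W}\langle x,w\rangle .
$$

**Definition 1.** Let $Z$ be a norm and $F>0$, with $Y\le Z\le FX$. Let $\mathcal W'$ be the unit ball of the norm dual to $Z$, and let $\mathcal X'=\{x:Z(x)\le F\}$. We call $(\mathcal W',\mathcal X')$ a *dual relaxation* of $(\mathcal W,\mathcal X)$.

The two inequalities say exactly that $\mathcal W\subset\mathcal W'$ and $\mathcal X\subset\mathcal X'$. A guarantee obtained from the sandwiching recipe holds on the whole relaxation, so it is at least the value of the relaxation. Conversely, Mirror Descent attains any rate $Vn^{-1/q}$ of the relaxation up to a factor $O(\log^2n)$ [12, Theorem 9]. We therefore compare values.

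## 3 Martingale Type and Covering Numbers

Let $\epsilon_1,\epsilon_2,\dots$ be independent uniform signs. A *tree* is a sequence of vectors $x_t=x_t(\epsilon_1,\dots,\epsilon_{t-1})$. Let $R_n$ be the supremum of $\mathbb E\,Y(\sum_{t\le n}\epsilon_tx_t)$ over $\mathcal X$-valued trees. By [12, Theorem 4],
$$
R_n\le n\,\mathcal V_n(\mathcal W,\mathcal X)\le 2R_n. \tag{1}
$$

For seminorms $N,N'$, let $\tau_n(N,N')$ be the least $\tau$ such that every tree satisfies
$$
\mathbb E\,N'\Big(\sum_{t=1}^n\epsilon_tx_t\Big)^2\le\tau^2\sum_{t=1}^n\mathbb E\,N(x_t)^2 .
$$
These are the Haar type constants of [9, 14]. They are nondecreasing in $n$. We always have $\tau_n(N,N)\le\sqrt n$, and $\tau_n(N,N)=1$ for a Euclidean norm. We write $\tau_n$ for $\tau_n(X,Y)$.

**Lemma 1.** *For every $n$,*
$$
\tfrac12\sqrt n\,\mathcal V_n(\mathcal W,\mathcal X)\le\tau_n\le416\sqrt n\,\mathcal V_n(\mathcal W,\mathcal X).
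$$

This is an application of the extrapolation method of Burkholder and Gundy [5], and related equivalences appear in [7, 14]. All four lemmas of the paper are proved in the Appendix. For a dual relaxation, Lemma 1 reads
$$
\frac{F\,\tau_n(Z,Z)}{416\sqrt n}\le\mathcal V_n(\mathcal W',\mathcal X')\le\frac{2F\,\tau_n(Z,Z)}{\sqrt n}. \tag{2}
$$

We also need a version of Sudakov's inequality that involves only $m$ rounds of the game. Rudelson and Vershynin [10] prove estimates of this kind through the combinatorial dimension. In our setting there is a short proof by Fano's inequality.

**Lemma 2.** *Suppose $\sum_{i=1}^sX(x_i)^2=1$, and put $|w|^2=\sum_i\langle x_i,w\rangle^2$. For every integer $m\ge1$ there is a set $P\subset\mathcal W$ of at most $e^{7m}$ points such that every $w\in\mathcal W$ is within $|\cdot|$-distance $8\tau_m/\sqrt m$ of $P$.*

## 4 Sandwiched Norms and Iterated Martingales

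The outcomes of one martingale can be used as the increments of another. We now set up notation for this.

For a finite tuple $x=(x_i)$ of vectors in $\mathbb R^d$ and a seminorm $N$, put $N(x)=(\sum_iN(x_i)^2)^{1/2}$. A real matrix acts on tuples by $(Bx)_a=\sum_iB_{ai}x_i$. Call $B$ a *regular contraction* if $N(Bx)\le N(x)$ for all $N$ and $x$. Regular contractions are closed under products, direct sums and taking submatrices. They include permutations, coordinate inclusions and, by Cauchy–Schwarz, the matrices $ab^\top$ with $\|a\|_2\|b\|_2\le1$.

Let $H_n$ be the matrix that sends the weighted nodes of a tree to its weighted sums:
$$
H_n:\ \big(2^{-(t-1)/2}x_t(\epsilon_{1:t-1})\big)_{t\le n,\ \epsilon_{1:t-1}}\ \longmapsto\ \Big(2^{-n/2}\sum_{t=1}^n\epsilon_tx_t\Big)_{\epsilon_{1:n}} .
$$
Its operator norm from $N$ to $N'$ is $\|H_n\|_{N\to N'}=\tau_n(N,N')$, and its spectral norm is $\|H_n\|_2=1$.

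**Definition 2.** Fix $\phi:\mathbb N\to[1,\infty]$. A *layer* is a finite direct sum of matrices $H_n/\phi(n)$, possibly of different lengths $n$, with $\phi(n)<\infty$. A *$j$-fold sum* is a product
$$
G=B_0D_1B_1\cdots D_jB_j
$$
of layers $D_i$ and regular contractions $B_i$. For $j\ge0$, let $L_j$ be the supremum of $\|G\|_{X\to Y}$ over all $j$-fold sums.

If $Y\le Z\le FX$ and $\tau_n(Z,Z)\le v\phi(n)$ for all $n$, then measuring every factor in $Z$ gives $L_j\le Fv^j$. The converse holds with a slightly larger $v$.

**Lemma 3.** *Let $v>1$ and $\sum_{j\ge0}L_jv^{-j}\le F<\infty$. Then there is a norm $Z$ with $Y\le Z\le FX$ and $\tau_n(Z,Z)\le v\phi(n)$ for all $n$.*

As in [6], we separate in a space of homogeneous functions, and obtain a certificate in which an auxiliary tuple appears on both sides. Since $v>1$, this tuple can be eliminated by a Neumann series, whose terms are $j$-fold sums.

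## 5 Iterated Martingales and Dimension

The type inequality of the pair controls just one layer of a $j$-fold sum. To control the others, we replace $\mathcal W$ by the net of Lemma 2. The net defines a seminorm with type constant $O(\sqrt m)$, which can be used at every layer. The approximation error is Euclidean, so it passes through all layers at a total cost of order $\sqrt{d/m}$. When the $\tau_n$ are bounded, this gives roughly $m^{(j-1)/2}+\sqrt{d/m}$, and we balance the terms at $m=d^{1/j}$.

**Lemma 4.** *Let $q\in[2,\infty)$ and $\beta=\frac12-\frac1q$.*

*(a) Suppose that $\phi$ is finite, $\phi(1)=1$, $\phi(n)/n^\beta$ is nondecreasing, and $\tau_n\le\phi(n)$ for all $n$. Then $L_j\le(108\,d^{1/(4q)})^j$ for all $j\ge0$.*

*(b) Suppose that $\tau_m\le m^\beta$ for all $m$, and that $d\le n^k$ for integers $n\ge1$ and $k\ge2$. Let $\phi(n)=n^{1/2-1/(kq)}$, and let $\phi=\infty$ at all other lengths. Then $L_j\le12^j$ for all $j\ge0$.*

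This explains the exponent $1/8$. A $j$-fold sum can gain a factor $d^{(j-1)/(2j)}$, and a sandwiched norm must pay the $j$th root of it at each layer. The exponent $(j-1)/(2j^2)$ is largest at $j=2$.

## 6 The Price of Duality

We now combine the preceding results.

**Theorem 5.** *There is an absolute constant $C$ such that the following holds for every pair $(\mathcal W,\mathcal X)$ in $\mathbb R^d$.*

*(a) Some dual relaxation satisfies, for all $n$ simultaneously,*
$$
\mathcal V_n(\mathcal W',\mathcal X')\le C\,d^{1/8}\,\mathcal V_n(\mathcal W,\mathcal X).
$$

*Suppose further that $q\in[2,\infty)$ and $\mathcal V_m(\mathcal W,\mathcal X)\le Vm^{-1/q}$ for all $m$.*

*(b) Some dual relaxation satisfies $\mathcal V_n(\mathcal W',\mathcal X')\le C\,d^{1/(4q)}\,Vn^{-1/q}$ for all $n$.*

*(c) If $d\le n^k$ for an integer $k\ge2$, then some dual relaxation satisfies $\mathcal V_n(\mathcal W',\mathcal X')\le C\,Vn^{-1/(kq)}$.*

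*Proof.* All the statements are invariant under scaling $\mathcal X$.

For (a), scale so that $\tau_1=1$, and take $\phi(n)=\tau_n$ and $q=2$. For (b), scale so that $416V=1$. Then $\tau_n\le n^\beta$ by Lemma 1, and we take $\phi(n)=n^\beta$. In both cases Lemma 4(a) lets us apply Lemma 3 with $v=216\,d^{1/(4q)}$ and $F=2$. By (2), the resulting relaxation has value at most $4v\phi(n)/\sqrt n$. This is (b), and together with Lemma 1 it gives (a).

For (c), scale as in (b) and use Lemma 4(b), with $v=24$ and $F=2$. The constant $C=4\cdot10^5$ covers all three cases. ∎

## 7 Examples

**Max norm.** Let $n,k\ge2$ and $d=n^k$, and view $\mathbb R^d$ as the space of $n\times\dots\times n$ tensors. Let $q\in[2,\infty)$ and $\gamma=(kn)^{-1/q}$, and put
$$
\mathcal W=\gamma\,\mathrm{conv}\big\{\epsilon^1\otimes\dots\otimes\epsilon^k:\epsilon^i\in\{\pm1\}^n\big\},\qquad
\mathcal X=\Big\{a+b:\|a\|_1\le1,\ \|b\|_2\le\frac1{\gamma\sqrt d}\Big\},
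$$
with entrywise norms. For $k=2$, the set $\mathcal W$ is within a factor two of a max norm ball [11]. The problem is then the matrix completion example of [12], with each observation perturbed by a small dense matrix.

**Theorem 6.** *This pair has $\mathcal V_m(\mathcal W,\mathcal X)\le5m^{-1/q}$ for all $m$, while every dual relaxation has*
$$
\mathcal V_n(\mathcal W',\mathcal X')\ge\tfrac1{520}\,n^{-1/(kq)}.
$$

*Proof.* Split an $\mathcal X$-valued tree into its $\ell_1$ and $\ell_2$ parts. For the first, use the sub-Gaussian maximal inequality over the at most $2^{kn}$ sign tensors. For the second, use $Y\le\gamma\sqrt d\,\|\cdot\|_2$. This gives
$$
R_m/m\le\gamma\min\big\{1,\sqrt{2kn\log2/m}\big\}+m^{-1/2}\le2.2\,m^{-1/q},
$$
and the first claim follows from (1).

Let $T=\epsilon^1\otimes\dots\otimes\epsilon^k$ with independent uniform signs. Then $Y(T)=\gamma d$ and $X(T)\le\gamma d$. Let $Z\le FX$ be a norm, and write $\tau=\tau_n(Z,Z)$. Each basis tensor has $Z$-norm at most $F$. Applying the type inequality once for each $\epsilon^i$ gives $\mathbb E\,Z(T)^2\le\tau^{2k}F^2d$. Hence
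$$
\mathbb E\,Z(T)\le F\min\{\tau^k\sqrt d,\ \gamma d\}\le F(\tau^k\sqrt d)^{1/k}(\gamma d)^{1-1/k}=\gamma d\cdot\frac{F\tau}{\gamma^{1/k}\sqrt n}. \tag{3}
$$
If also $Z\ge Y$, then $F\tau/\sqrt n\ge\gamma^{1/k}\ge0.8\,n^{-1/(kq)}$. Now apply (2). ∎

Thus Theorem 5(c) is sharp for every $k$ and $q$. For $k=2$ we have $n^{-1/(2q)}=d^{1/(4q)}n^{-1/q}$, so parts (a) and (b) are sharp too. If $d$ is not a square, take $n=\lfloor\sqrt d\rfloor$ and add coordinates in which both sets are negligibly small.

**Interpolation norms.** One might try to use several norms, by decomposing the predictor as in the second kind of interpolation in [12]. This does not help in the example above. Suppose $\mathcal W\subset\sum_i\mathcal W_i$, and relax each $(\mathcal W_i,\mathcal X)$ using a norm $Z_i$. Then $Y\le\sum_iZ_i$. Summing (3) shows that the values of the relaxations still add up to at least $n^{-1/(kq)}/520$.

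**Weighted $\ell_1$ in infinite dimensions.** A diagonal example, in the spirit of the classical ones, shows that the recipe can fail completely even at the rate $n^{-1/2}$. Neither (1) nor Lemma 1 uses finite dimension. Let $\mathcal X$ be the unit ball of $c_0$, and let $\mathcal W=\{w:\sum_i|w_i|\sqrt{\log(i+1)}\le1\}$. Azuma's inequality and a union bound give $\mathcal V_n=O(n^{-1/2})$.

Index the first $2^{kn}$ coordinates by $(\epsilon^1,\dots,\epsilon^k)$. For $a\in[n]^k$, let $x_a\in\mathcal X$ have entries $\epsilon^1_{a_1}\cdots\epsilon^k_{a_k}$ there and zeros elsewhere. Applying the type inequality $k$ times to $\sum_aT_ax_a$ gives, for any dual relaxation,
$$
n^k/\sqrt{kn+1}\le F\,\tau_n(Z,Z)^k\,n^{k/2}.
$$
Letting $k\to\infty$ yields $\tau_n(Z,Z)=\sqrt n$ for every $n$. So no dual relaxation is learnable.

## 8 Conclusion and Discussion

We determined, up to absolute constants, the worst-case cost of describing an online learning problem by one norm. The cost is polynomial in the dimension, so the non-dual analysis of [12] cannot be replaced by a good choice of norm in the dual one. It is nevertheless far below the cost of using a Euclidean norm.

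The lower bounds concern the guarantees that one norm can certify. Mirror Descent run with such a norm may do better on the original pair than on its relaxation, but proving this requires a non-dual analysis. The norm in the upper bounds comes from a separation argument, and we do not know how to compute it efficiently.

We also saw that decomposing $\mathcal W$ does not lower the price. Our example does become easy if $\mathcal X$ is split into its two summands. Whether decomposing both sets always reduces the price to a polylogarithmic factor remains open.

## Appendix

**Proof of Lemma 1.** The first inequality follows from (1) and $R_n\le\sqrt n\,\tau_n$. For the second, take a tree of depth $n$, and put $M_t=\sum_{s\le t}\epsilon_sx_s$ and $S^2=\sum_{t\le n}X(x_t)^2$.

Suppose first that $S^2\le n$ on every path. Let $k_t=\max\{1,\lceil X(x_t)\rceil\}$, so that $\sum_tk_t^2\le4n$. Replace step $t$ by a simple random walk with increments $\pm x_t/k_t\in\mathcal X$, run until its signs sum to $\pm k_t$. The final sum has the law of $M_n$. From any state, the expected number of remaining steps is at most $4n$.

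Cut the new process into blocks of $8n$ steps, numbered from $0$. By Markov's inequality, block $i$ is reached with probability at most $2^{-i}$. Given the past, its sum has expected $Y$-norm at most $R_{8n}\le8R_n$. So $\mathbb E\,Y(M_n)\le16R_n$. By homogeneity, every tree of depth at most $n$ satisfies
$$
\mathbb E\,Y(M_n)\le K\|S\|_\infty,\qquad K=16R_n/\sqrt n. \tag{4}
$$
In particular $Y\le KX$.

Now take any tree, let $M^*=\max_tY(M_t)$, and fix $\lambda>0$. Form $M'$ by keeping step $t$ only if
$$
\max_{s<t}Y(M_s)>\lambda\quad\text{and}\quad\sum_{s\le t}X(x_s)^2\le\big(\lambda/(9K)\big)^2 .
$$
Both conditions depend only on $\epsilon_{1:t-1}$. On the event $\{M^*>2\lambda,\ 9KS\le\lambda\}$, the first value of $Y(M_t)$ above $\lambda$ is at most $10\lambda/9$, and hence $\max_tY(M'_t)>8\lambda/9$. Conditionally on the history up to that first crossing, (4) and Doob's inequality bound the probability of the last event by $1/8$. Therefore
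$$
\mathbb P(M^*>2\lambda)\le\tfrac18\,\mathbb P(M^*>\lambda)+\mathbb P(9KS>\lambda).
$$
Integrating against $2\lambda\,d\lambda$ gives $\mathbb E(M^*)^2\le648K^2\,\mathbb ES^2$. So $\tau_n\le26K$, and (1) completes the proof. ∎

**Proof of Lemma 2.** Write $\tau=\tau_m$ and $\sigma=\tau/\sqrt m$. We first show that every bounded martingale difference sequence $\delta_1,\dots,\delta_m$ satisfies
$$
\mathbb E\,Y\Big(\sum_t\delta_t\Big)\le2\tau\Big(\sum_t\mathbb E\,X(\delta_t)^2\Big)^{1/2}. \tag{5}
$$
Fix $\eta>0$, put $U_m=Y$, and define
$$
U_{t-1}(\theta)=\sup_x\Big\{\tfrac12U_t(\theta+x)+\tfrac12U_t(\theta-x)-\eta X(x)^2\Big\}.
$$
Each $U_t$ is convex. Unrolling the recursion gives a supremum over trees, so $U_t(\theta)\le Y(\theta)+\tau^2/(4\eta)$. If $\delta$ has mean zero and $\delta'$ is an independent copy, then Jensen's inequality and the symmetry of $\delta-\delta'$ give
$$
\mathbb E\,U_t(\theta+\delta)\le\mathbb E\,U_t(\theta+\delta-\delta')\le U_{t-1}(\theta)+4\eta\,\mathbb E\,X(\delta)^2 .
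$$
Applying this conditionally for $t=m,\dots,1$ and optimizing $\eta$ proves (5).

Let $P\subset\mathcal W$ be finite, with pairwise $|\cdot|$-distances greater than $8\sigma$. It suffices to show that $P$ has at most $e^{7m}$ points, since a maximal such set is the required net.

Let $W$ be uniform on $P$. Let $\xi_1,\dots,\xi_m$ each equal $x_i/X(x_i)$ with probability $X(x_i)^2$, and let $g_1,\dots,g_m$ be standard Gaussians, all independent. Note that $\mathbb E\langle\xi_t,w\rangle^2=|w|^2$. At time $t$ we observe $\xi_t$ and $O_t=\langle\xi_t,W\rangle+\sigma g_t$. Let $\mathcal F_t$ be generated by the observations up to time $t$, and put
$$
w_t=\mathbb E[W\mid\mathcal F_t],\qquad\zeta_t=\langle\xi_t,w_t-w_{t-1}\rangle,\qquad a_t=\mathbb E|W-w_{t-1}|^2 .
$$
Since $\mathbb E[\zeta_t\mid\mathcal F_{t-1},\xi_t]=0$, the vectors $\delta_t=\zeta_t\xi_t$ are martingale differences, and
$$
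\mathbb E\langle\delta_t,W\rangle=\mathbb E\langle\delta_t,w_t\rangle=\mathbb E\zeta_t^2=\mathbb E\,X(\delta_t)^2 .
$$
As $W\in\mathcal W$, inequality (5) gives $\sum_t\mathbb E\zeta_t^2\le4\tau^2$.

The conditional mean $\langle\xi_t,w_t\rangle$ estimates $\langle\xi_t,W\rangle$ in mean square at least as well as $O_t$ does. By orthogonality,
$$
a_t=\mathbb E\zeta_t^2+\mathbb E\langle\xi_t,W-w_t\rangle^2\le\mathbb E\zeta_t^2+\sigma^2 .
$$
Thus $\sum_{t\le m}a_t\le5m\sigma^2$. The $a_t$ are nonincreasing, so $\mathbb E|W-w_m|^2\le5\sigma^2$. The point of $P$ nearest to $w_m$ is therefore $W$, except with probability at most $5/16$.

On the other hand, compare the law of $O_t$ with the Gaussian of mean $\langle\xi_t,w_{t-1}\rangle$ and variance $\sigma^2$. The chain rule for mutual information gives
$$
I(W;\mathcal F_m)\le\sum_{t\le m}\frac{a_t}{2\sigma^2}\le\frac{5m}2 .
$$
By Fano's inequality, $\log\#P\le2(5m/2+\log2)\le7m$. ∎

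**Proof of Lemma 3.** Call $\Phi:\mathbb R^d\to\mathbb R$ *homogeneous* if $\Phi(tu)=t^2\Phi(u)$ for all real $t$. Extend it to tuples by summing over the entries. We first find a homogeneous $\Phi$ such that
$$
Y^2\le\Phi\le F^2X^2,\qquad\Phi(DBz)\le v^2\Phi(z) \tag{6}
$$
for all layers $D$, regular contractions $B$ and tuples $z$ of matching sizes.

The homogeneous functions satisfying the first condition form a product of compact intervals, one for each line through the origin. So if (6) has no solution, some finite subsystem has none. That subsystem consists of linear inequalities in the values of $\Phi$ on finitely many lines, and we apply Farkas' lemma to it. A multiplier $c\ge0$ can be absorbed by scaling vectors by $\sqrt c$, and inequalities can be added by concatenating tuples and taking direct sums. We obtain tuples $x,y,z$ and one matrix $A=DB$ such that $Y(y)>FX(x)$ and
$$
\Phi(y)+v^2\Phi(z)=\Phi(x)+\Phi(Az)\quad\text{for every homogeneous }\Phi .
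$$

Fix a line, spanned by $e$. Write the nonzero entries of $(y,vz)$ on this line as $a_ie$, and those of $(x,Az)$ as $b_ie$. The identity says that $\|a\|_2=\|b\|_2$. Hence the regular contraction $ab^\top/\|b\|_2^2$ sends the second group of entries to the first. Taking the direct sum over lines, with zero rows and columns for zero entries, gives a regular contraction $Q$ with $(y,vz)=Q(x,Az)$. In block form,
$$
y=Q_{11}x+Q_{12}Az,\qquad vz=Q_{21}x+Q_{22}Az .
$$
Since $\|Q_{22}A\|_2\le1<v$, we can solve for $z$ and get
$$
y=Q_{11}x+\sum_{j\ge1}v^{-j}\,Q_{12}A(Q_{22}A)^{j-1}Q_{21}x .
$$
The matrix in the $j$th term is a $j$-fold sum. So $Y(y)\le\sum_jL_jv^{-j}X(x)\le FX(x)$, a contradiction. Thus (6) has a solution $\Phi$.

It remains to make it convex. Define
$$
Z(u)=\inf\Big\{\sum_i\Phi(u_i)^{1/2}:u=\sum_iu_i\Big\},
$$
with the infimum over finite decompositions. This is a norm, and $Y\le Z\le\Phi^{1/2}\le FX$.

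Let $u=(u_a)$ be a tuple and $\eta>0$. Write each nonzero entry as a sum of nonzero vectors $u_{ai}$ with $s_a:=\sum_i\Phi(u_{ai})^{1/2}\le(1+\eta)Z(u_a)$. Put $\alpha_{ai}=(\Phi(u_{ai})^{1/2}/s_a)^{1/2}$ and $z_{ai}=u_{ai}/\alpha_{ai}$. Then
$$
u_a=\sum_i\alpha_{ai}z_{ai},\qquad\sum_i\alpha_{ai}^2=1,\qquad\sum_i\Phi(z_{ai})=s_a^2 .
$$
So $u=Bz$ for a regular contraction $B$, and for any layer $D$,
$$
Z(Du)^2\le\Phi(DBz)\le v^2\Phi(z)\le v^2(1+\eta)^2Z(u)^2 .
$$
Take $D=H_n/\phi(n)$ and let $\eta\to0$. ∎

**Proof of Lemma 4.** In both parts $L_0=\tau_1\le1$. We begin with a general estimate for a $j$-fold sum $G=B_0D_1\cdots D_jB_j$ with $j\ge1$, and a tuple $x$ with $X(x)=1$.

Given $m$, take the net $P$ of Lemma 2 and put $Y_P(u)=\max_{w\in P}|\langle u,w\rangle|\le Y(u)$. For $r=7m$, the $\ell_r$ and $\ell_\infty$ norms on $\mathbb R^P$ differ by a factor of at most $e$. By [2], for $r\ge2$,
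$$
\tfrac12\big(\|a+b\|_r^2+\|a-b\|_r^2\big)\le\|a\|_r^2+(r-1)\|b\|_r^2 .
$$
Applying this at each step of a martingale gives
$$
\tau_n(Y_P,Y_P)\le\min\{\sqrt n,\ 8\sqrt m\}\quad\text{for all }n. \tag{7}
$$

Let $\Sigma=\sum_ix_ix_i^\top$, with pseudoinverse $\Sigma^+$, and put $|u|_*^2=u^\top\Sigma^+u$. Then $\sum_i|x_i|_*^2=\operatorname{rank}\Sigma\le d$. The entries of $Gx$ lie in the span of the $x_i$, and on this span $Y\le Y_P+8\tau_mm^{-1/2}|\cdot|_*$. Therefore
$$
Y(Gx)\le\|D_j\|_{X\to Y}\prod_{i<j}\|D_i\|_{Y_P\to Y_P}+8\tau_m\sqrt{d/m}\,\prod_{i\le j}\|D_i\|_2 . \tag{8}
$$

*(a)* Every layer has $\|D\|_{X\to Y}\le1$. Also, $\phi$ is nondecreasing and $\phi(n)\ge n^\beta$. Say that a length $n$ has class $c\in\{0,\dots,7\}$ if $d^{c/8}\le n<d^{(c+1)/8}$, and class $8$ if $n\ge d$.

Split each layer by class, and absorb the coordinate restrictions and inclusions into the $B_i$. This writes $G$ as a sum of at most $9^j$ terms, each a $j$-fold sum in which layer $i$ has a single class $c_i$. It suffices to bound the norm of each term by $12^jd^{j/(4q)}$.

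Suppose first that $\sum_ic_i\le7$. For any norm $N$ we have $\|D_i\|_{N\to N}\le d^{(c_i+1)/(8q)}$, because $\sqrt n/\phi(n)\le n^{1/q}$. Pass from $X$ to $Y$ at a layer of largest class, and use this bound at all the others. The norm of the term is then at most $d^{(j-1+s)/(8q)}$, where
$$
s=\sum_ic_i-\max_ic_i\le7-7/j<j+2 .
$$
Since $s$ is an integer, $j-1+s\le2j$, as required.

Suppose now that $\sum_ic_i\ge8$. Put $n_i=\lceil d^{c_i/8}\rceil$ and $m=\lceil d^{1/j}\rceil$. Then $\|D_i\|_2\le1/\phi(n_i)$ and $\prod_in_i\ge d$, and so $\max_in_i\ge m$. Since $\phi(n)/n^\beta$ is nondecreasing and at least $1$,
$$
\prod_i\phi(n_i)\ge\frac{\phi(m)}{m^\beta}\prod_in_i^\beta\ge\tau_m\,(d/m)^\beta .
$$
By (7), considering lengths up to $m$ and above $m$ separately, $\|D_i\|_{Y_P\to Y_P}\le8m^{1/q}$. Using $d^{1/j}\le m\le2d^{1/j}$, the right side of (8) is at most
$$
(8m^{1/q})^{j-1}+8(d/m)^{1/q}\le12^j\,d^{(j-1)/(jq)}\le12^j\,d^{j/(4q)} .
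$$
The last step is the inequality $(j-2)^2\ge0$.

*(b)* Write $\rho=\phi(n)=n^{1/2-1/(kq)}$. Every layer has $\|D\|_{X\to Y}\le n^\beta/\rho\le1$ and $\|D\|_2=1/\rho$. For $1\le j\le k$, use the type inequality at one layer and the bound $\sqrt n/\rho$ at the others:
$$
L_j\le n^\beta n^{(j-1)/2}\rho^{-j}=n^{(j/k-1)/q}\le1 .
$$
For $j>k$, apply (8) with $m=\lceil\rho^2\rceil\le2\rho^2$. By (7), its first term is at most $12^{j-1}$. Its second term is at most
$$
8m^{-1/q}n^{k/2}\rho^{-k-1}\le8\,n^{1/q}\rho^{-1-2/q}\le8,
$$
because $\rho\ge n^{(q-1)/(2q)}$ and $(q-1)(q+2)\ge2q$. Hence $L_j\le12^{j-1}+8\le12^j$. ∎
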